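\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}_\Phi}
\newcommand{\cB}{\mathcal{B}_\gamma(R)}

\title[Polarization and the Cahill-Casazza-Daubechies problem]{Polarization and the Cahill-Casazza-Daubechies problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cahill, Casazza and Daubechies proved that phase retrieval is H\"older stable on certain nonlinear subsets of an infinite-dimensional Hilbert space. Freeman and Taylor showed that it need not be Lipschitz stable there, using Parseval frames whose stability constants do not depend on the dimension. We give a short proof of their theorem in which the frame is explicit and the only tool is the polarization identity for two scalars. A change of coordinates in the same argument shows that the H\"older exponent of Cahill, Casazza and Daubechies is optimal.
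\end{abstract}

\maketitle

\section{Phase retrieval on well-approximated vectors}

Let $\cH$ be a separable Hilbert space over $\F=\mathbb{R}$ or $\mathbb{C}$. A countable family $\Phi=(\varphi_n)_{n\in I}$ in $\cH$ is a \emph{frame} if, for some $A,B>0$,
\[
A\|f\|^2\leq\sum_{n\in I}|\langle f,\varphi_n\rangle|^2\leq B\|f\|^2\qquad\text{for all }f\in\cH.
\]
The frame \emph{does phase retrieval} if the measurements $\cA(f)=(|\langle f,\varphi_n\rangle|)_{n\in I}$ determine each $f\in\cH$ up to a unimodular factor. Stability is a comparison between the two distances
\[
d(f,g)=\inf_{|\alpha|=1}\|f-\alpha g\|\qquad\text{and}\qquad
\delta_\Phi(f,g)=\|\cA(f)-\cA(g)\|_{\ell_2(I)}.
\]
In particular, $\Phi$ does \emph{Lipschitz stable phase retrieval} on a subset of $\cH$ if $d\leq C\delta_\Phi$ on that subset for some constant $C$.
\medskip

In finite dimensions, phase retrieval is Lipschitz stable whenever it is possible \cite{BCMN,CCD}. In infinite dimensions it is never Lipschitz stable on the whole space \cite{AG,CCD}. The next theorem salvages a H\"older estimate for vectors which are close to a chain of finite-dimensional subspaces.

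\begin{theorem}[Theorem 2.7 of \cite{CCD}]\label{T:CCD}
Let $\Phi$ be a frame for an infinite-dimensional $\cH$, and let $P_m$ be the orthogonal projections onto finite-dimensional subspaces $V_1\subsetneq V_2\subsetneq\cdots$. Assume that $G(m)$ increases to infinity and that
\begin{equation}\label{E:G}
d(f,g)\leq G(m)\,\delta_\Phi(f,g)\qquad\text{for all }m\in\N\text{ and }f,g\in V_m.
\end{equation}
Given $\gamma>1$ and $R>0$, put
\[
\cB=\{f\in\cH:\|f-P_nf\|\leq R\,G(n+1)^{-\gamma}\|f\|\text{ for all }n\in\N\}.
\]
Then, for $\sigma=\gamma$, there is a constant $C>0$ such that
\begin{equation}\label{E:Holder}
d(f,g)\leq C(\|f\|+\|g\|)^{\frac1\sigma}\,\delta_\Phi(f,g)^{\frac{\sigma-1}{\sigma}}\qquad\text{for all }f,g\in\cB.
\end{equation}
\end{theorem}

The following question was raised in \cite[Remark 2.8]{CCD}.

\begin{problem}\label{P}
Can \eqref{E:Holder} be improved to a Lipschitz estimate, or is this H\"older bound the strongest possible?
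\end{problem}

On a linear subspace such an improvement is automatic \cite{FOPT}. Freeman and Taylor \cite{FT} proved that on $\cB$ it holds for some frames and fails for others. Their main theorem gives one frame for which \eqref{E:Holder} is false whenever $\sigma>1+\gamma$. Our aim is a simpler proof of that theorem. It is given in full in Section~\ref{S:Counter} and uses no result from the literature.
\medskip

We first explain what is borrowed and what is different. Freeman and Taylor choose in every $V_m$ a Parseval frame which does Lipschitz stable phase retrieval with a constant independent of $m$. They multiply it by $2^{-m}$, adjoin all of these vectors to an orthonormal basis $(e_k)$, and test the resulting frame on $e_1\pm te_m$. (Rescaled finite-dimensional systems also appear in \cite[Proposition 2.9]{CCD}.) The existence of uniformly stable frames is the substantial input. It is quoted in \cite{FT} without proof, and is usually obtained from estimates for random frames such as those in \cite{CL,EM,KS}.

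We keep the orthonormal basis, the weights and the test vectors of \cite{FT}, and dispense with this input. Since the inequality $\sigma>1+\gamma$ is strict, there is room to lose any power of $m$ in $G(m)$. We can therefore recover a vector crudely, one coordinate at a time, by polarizing against its largest coordinate. The frame vectors needed for this have at most two nonzero coordinates, which also simplifies the instability estimate: at most four measurements distinguish the two test vectors. Recovering relative phases by polarization is a standard idea; see in particular Alexeev, Bandeira, Fickus and Mixon \cite{ABFM}.
\medskip

The last two sections are complements and are not needed for the main proof. Theorem~\ref{T:CCD} and \cite{FT} leave open the range $\gamma<\sigma\leq1+\gamma$. In Section~\ref{S:Sharp} we show that \eqref{E:Holder} can fail for all $\sigma>\gamma$, which to our knowledge is new. In Section~\ref{S:Lip} we obtain a Lipschitz stable example from the same identity.

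\section{An explicit counterexample to Lipschitz stability}\label{S:Counter}

From now on $\cH$ is infinite-dimensional, $(e_k)_{k=1}^\infty$ is an orthonormal basis, and $V_m=\operatorname{span}\{e_1,\dots,e_m\}$. Put $\Omega=\{\pm1\}$ in the real case and $\Omega=\{\pm1,\pm i\}$ in the complex case. In both cases $\Omega$ is closed under conjugation, and the polarization identity reads
\begin{equation}\label{E:pol}
4a\overline{b}=\sum_{\omega\in\Omega}\omega\,|a+\omega b|^2\qquad\text{for all }a,b\in\F.
\end{equation}

\begin{lemma}\label{L}
Let $x,y\in\F^m$ and $\eta\geq0$ satisfy
\begin{equation}\label{E:eta}
\big||x_j+\omega x_k|-|y_j+\omega y_k|\big|\leq\eta\qquad\text{for all }j\leq k\leq m\text{ and }\omega\in\Omega.
\end{equation}
Then there is a unimodular $\alpha\in\F$ such that $|x_j-\alpha y_j|\leq5\eta$ for all $j\leq m$.
\end{lemma}

\begin{proof}
As $|a+\omega b|=|b+\overline\omega a|$, \eqref{E:eta} also holds for $j>k$. The case $x=y=0$ is trivial. Otherwise, we may interchange $x$ and $y$, rescale $x,y,\eta$ together, and multiply each of $x,y$ by a unimodular scalar, so that all coordinates have modulus at most $1$ and, for some $k$, we have $x_k=1$ and $y_k=r\in[0,1]$.

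Taking $j=k$ and $\omega=1$ gives $1-r\leq\eta$. The two moduli compared in \eqref{E:eta} are at most $2$, so their squares differ by at most $4\eta$. By \eqref{E:pol}, $|x_j-ry_j|\leq4\eta$ for every $j$. Hence $|x_j-y_j|\leq4\eta+(1-r)\leq5\eta$.
\end{proof}

\begin{theorem}[Theorem 2.1 of \cite{FT}]\label{T:main}
Every real or complex infinite-dimensional separable Hilbert space $\cH$ has nested subspaces $(V_m)_{m=1}^\infty$ with $\dim V_m=m$, a frame $\Phi$, and an increasing function $G$ satisfying \eqref{E:G}, with the following property. Whenever $\gamma>1$, $R>0$, $\sigma>1+\gamma$ and $C>0$, some $f,g\in\cB$ satisfy
\[
d(f,g)>C(\|f\|+\|g\|)^{\frac1\sigma}\,\delta_\Phi(f,g)^{\frac{\sigma-1}{\sigma}}.
\]
Moreover, $\Phi$ does Lipschitz stable phase retrieval on none of the sets $\cB$.
\end{theorem}

\begin{proof}
Let
\[
\Phi=(e_k)_{k\in\N}\cup\big(2^{-k}(e_j+\omega e_k)\big)_{j\leq k,\ \omega\in\Omega}
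\qquad\text{and}\qquad G(m)=5m2^m.
\]
The squared norms of the second family sum to at most $16\sum_k k4^{-k}<\infty$, so $\Phi$ is a frame by the Cauchy-Schwarz inequality. If $f,g\in V_m$, then their coordinates satisfy \eqref{E:eta} with $\eta=2^m\delta_\Phi(f,g)$. Summing the conclusion of Lemma~\ref{L} over the $m$ coordinates gives \eqref{E:G}.
\medskip

Fix $\gamma>1$ and $R>0$. For $m\geq2$ so large that $t:=R\,G(m)^{-\gamma}\leq1$, put
\[
f=e_1+te_m\qquad\text{and}\qquad g=e_1-te_m.
\]
Both vectors have norm in $[1,2]$. Their distance to $V_n$ is $t\leq R\,G(n+1)^{-\gamma}$ if $n<m$ and is $0$ if $n\geq m$. Thus $f,g\in\cB$. For $|\alpha|=1$ we have
\begin{equation}\label{E:far}
\|f-\alpha g\|^2=|1-\alpha|^2+t^2|1+\alpha|^2\geq t^2\big(|1-\alpha|^2+|1+\alpha|^2\big)=4t^2,
\end{equation}
so $d(f,g)\geq2t$.

A frame vector orthogonal to $e_1$ or to $e_m$ gives the same measurement for $f$ and $g$. This leaves only the vectors $2^{-m}(e_1+\omega e_m)$. There are at most four of them, and for each one the measurements differ by at most $2t2^{-m}$. Hence $\delta_\Phi(f,g)\leq4t2^{-m}$. It follows that $d(f,g)\geq2^{m-1}\delta_\Phi(f,g)$, which rules out Lipschitz stability, and that
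\[
\frac{d(f,g)}{(\|f\|+\|g\|)^{\frac1\sigma}\,\delta_\Phi(f,g)^{\frac{\sigma-1}{\sigma}}}
\geq\frac{2t}{4(t2^{-m})^{\frac{\sigma-1}{\sigma}}}
=\frac12\left(\frac{R\,2^{(\sigma-1-\gamma)m}}{(5m)^\gamma}\right)^{\frac1\sigma}.
\]
If $\sigma>1+\gamma$, the right-hand side tends to infinity with $m$.
\end{proof}

\begin{remark}\label{R}
The introduction of \cite{FT} records two further features of their example, and our frame has both. First, it does phase retrieval on all of $\cH$. Indeed, if $\cA(f)=\cA(g)$, then Lemma~\ref{L} with $\eta=0$ gives unimodular $\alpha_m$ with $P_mf=\alpha_mP_mg$, so $f=\alpha g$ for any limit point $\alpha$ of $(\alpha_m)$. Second, Lipschitz stability fails on $\cB$ for every $G$ allowed in Theorem~\ref{T:CCD}, since that part of the proof used only that $G$ increases to infinity.
\end{remark}

\section{Obtaining the optimal H\"older exponent}\label{S:Sharp}

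The perturbation $te_m$ above is as large as $\cB$ permits in the $m$-th coordinate, but it does not use the room available in earlier coordinates. We now replace $e_m$ by a vector $e_m+2e_{m-1}+4e_{m-2}+\cdots$ and polarize in the dual coordinates. These sums are cut off at the factorials, so that the frame still does phase retrieval.

\begin{theorem}\label{T:sharp}
There is a frame $\Phi$ which does phase retrieval on $\cH$ and satisfies \eqref{E:G} with $G(m)=10m^22^m$, such that \eqref{E:Holder} fails for all $\gamma>1$, $R>0$, $\sigma>\gamma$ and $C>0$.
\end{theorem}

\begin{proof}
Let $S=\{1!,2!,3!,\dots\}$. Let $p(m)$ be the largest element of $S\cup\{0\}$ which is less than $m$, and define
\[
\psi_k=\begin{cases}e_k&\text{if }k\in S,\\ e_k-2e_{k+1}&\text{if }k\notin S,\end{cases}
\qquad\qquad v_m=\sum_{p(m)<k\leq m}2^{m-k}e_k.
\]
Then $\langle v_m,\psi_m\rangle=1$, while $\langle v_m,\psi_k\rangle=0$ for $k\neq m$: two terms cancel if $p(m)<k<m$, and the supports are disjoint otherwise. Thus $v_1,\dots,v_m$ is a basis of $V_m$, and $h=\sum_{k\leq m}\langle h,\psi_k\rangle v_k$ for all $h\in V_m$. Looking at the largest coordinate, and summing a geometric series, we get
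\begin{equation}\label{E:v}
2^{m-p(m)-1}\leq\|v_m\|\leq2^m\qquad\text{and}\qquad\|v_m-P_nv_m\|\leq2^{m-n}.
\end{equation}

Let
\[
\Phi=(e_k)_{k\in\N}\cup\Big(\frac{\psi_j+\omega\psi_k}{jk}\Big)_{j\leq k,\ \omega\in\Omega}.
\]
The norms in the second family are square summable, so $\Phi$ is a frame. Given $f,g\in\cH$ and $m\in\N$, apply Lemma~\ref{L} to $x_k=\langle f,\psi_k\rangle$ and $y_k=\langle g,\psi_k\rangle$. This gives a unimodular $\alpha_m$ with
\begin{equation}\label{E:psi}
|\langle f-\alpha_mg,\psi_k\rangle|\leq5m^2\delta_\Phi(f,g)\qquad\text{for all }k\leq m.
\end{equation}
As $\sum_{k\leq m}\|v_k\|\leq2^{m+1}$, \eqref{E:G} follows. For $m\in S$, the vectors $\psi_1,\dots,\psi_m$ are linearly independent and lie in $V_m$, so they span it. If $\delta_\Phi(f,g)=0$, then \eqref{E:psi} therefore gives $P_mf=\alpha_mP_mg$ for all $m\in S$. Hence $\Phi$ does phase retrieval, as in Remark~\ref{R}.
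\medskip

Fix $\sigma>\gamma>1$ and $R>0$. Let $m=\ell!$ with $\ell\geq2$, so that $p(m)=m/\ell$ and $v_m\perp e_1$. Put
\[
t=\tfrac12R\,G(m)^{-\gamma},\qquad f=e_1+tv_m,\qquad g=e_1-tv_m.
\]
For large $\ell$ we have $t\|v_m\|\leq1$, and then $f,g\in V_m$ have norms in $[1,2]$. By \eqref{E:v}, their distance to $V_n$ for $n<m$ is at most
\[
t2^{m-n}=R\,2^{m-n-1}G(m)^{-\gamma}\leq R\,G(n+1)^{-\gamma},
\]
because $G(m)\geq2^{m-n-1}G(n+1)$ and $\gamma>1$. Thus $f,g\in\cB$. The computation \eqref{E:far} gives $d(f,g)\geq2t\|v_m\|\geq t2^{m-m/\ell}$.

The vectors $e_1=v_1$ and $v_m$ have disjoint supports. By biorthogonality, the only frame vectors orthogonal to neither of them are $m^{-1}(\psi_1+\omega\psi_m)$. Hence $\delta_\Phi(f,g)\leq4t/m\leq 4t$, and
\[
\frac{d(f,g)}{(\|f\|+\|g\|)^{\frac1\sigma}\,\delta_\Phi(f,g)^{\frac{\sigma-1}{\sigma}}}
\geq\tfrac14\,t^{\frac1\sigma}\,2^{m-\frac m\ell}
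=c\,m^{-\frac{2\gamma}{\sigma}}\,2^{m\left(1-\frac\gamma\sigma-\frac1\ell\right)},
\]
where $c>0$ depends only on $R,\gamma,\sigma$. Since $\sigma>\gamma$, this tends to infinity with $\ell$.
\end{proof}

\section{A Lipschitz stable example}\label{S:Lip}

The positive examples in \cite[Section 3]{FT} use frame vectors such as $\alpha_ke_1+e_k$, where the small weight is placed on the earlier coordinate only. Applying their idea to every pair of coordinates gives a short proof that Lipschitz stability can also occur in Problem~\ref{P}. We do not reprove the theorems of \cite[Sections 3 and 4]{FT}, which give specific constants for other frames and allow $\dim V_1>1$.

\begin{theorem}\label{T:Lip}
The family $\Phi=(2^{-k}e_j+\omega2^{-j}e_k)_{j,k\in\N,\ \omega\in\Omega}$ is a tight frame satisfying \eqref{E:G} with $G(m)=5\cdot4^m$. For all $\gamma>1$, $R>0$ and $f,g\in\cB$,
\[
d(f,g)\leq3\max(2,R)\,\delta_\Phi(f,g).
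\]
\end{theorem}

\begin{proof}
Since $\sum_{\omega}|a+\omega b|^2=|\Omega|(|a|^2+|b|^2)$, $\Phi$ is a frame with $A=B=2|\Omega|/3$. Write $f=\sum_j2^{-j}x_je_j$ and $g=\sum_j2^{-j}y_je_j$. The measurements of $f$ are then the numbers $2^{-j-k}|x_j+\omega x_k|$, and \eqref{E:G} follows from Lemma~\ref{L} with $\eta=4^m\delta_\Phi(f,g)$.

Let $f,g\in\cB$. By symmetry and scaling we may assume that $\|g\|\leq\|f\|=1$. Then $|x_1|\leq2$, and $|x_j|\leq2^j\|f-P_{j-1}f\|\leq R$ for $j\geq2$. The same bounds hold for $y_j$. With $M=\max(2,R)$, \eqref{E:pol} gives
\[
|x_j\overline{x_k}-y_j\overline{y_k}|\leq M\sum_{\omega\in\Omega}\big||x_j+\omega x_k|-|y_j+\omega y_k|\big|.
\]
Multiplying by $2^{-j-k}$, squaring, and summing over $j$ and $k$, we obtain
\[
\|f\|^4+\|g\|^4-2|\langle f,g\rangle|^2\leq4M^2\delta_\Phi(f,g)^2.
\]
We finish as in the proof of \cite[Proposition 1.4]{CCD}. Since $\|f\|^2+\|g\|^2+2|\langle f,g\rangle|\geq1$,
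\[
d(f,g)^2=\|f\|^2+\|g\|^2-2|\langle f,g\rangle|\leq(\|f\|^2+\|g\|^2)^2-4|\langle f,g\rangle|^2\leq8M^2\delta_\Phi(f,g)^2.\qedhere
\]
\end{proof}

\end{document}
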